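# Glassy disorder lets logarithmically many neurons carry a finite fraction of the information in a continuous attractor network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codes built on smooth tuning curves are redundant: $k$ neurons convey about $\frac12\ln k$ nats about a position. We prove that random synapses can remove this redundancy. We study a ring of $N$ binary neurons at equilibrium, with randomly placed receptive fields and Gaussian background couplings. The input and the local couplings are band-limited and obey a condition on their Fourier modes. The decoder knows the network.

The whole population never carries more than $\frac12\ln N+O(1)$ nats, and at weak coupling $k$ neurons carry at most $\frac12\ln k+O(1)$. In the glassy phase, defined by persistent fluctuations of the overlap, the information in $k$ randomly chosen neurons instead grows linearly in $k$ until it is of order $\ln N$. Outside a set of parameters of vanishing measure, $k\gg\ln N$ neurons carry all the information of the network to leading order. A quadratic readout achieves these bounds. We also show that arbitrarily weak disorder makes the network glassy once the neural noise is low enough.

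## I. Introduction

Continuous attractor neural networks (CANN) represent an angle or a place by the location of a bump of activity. The idea goes back to Amari [1]. It became a standard account of orientation tuning [2] and of place cells [3], and such a bump has since been imaged in the fly [4]. The construction relies on translation invariance, which real synapses cannot have exactly. Random couplings pin the bump [3], and strong interference between stored maps produces a glassy phase [5].

Kühn and Monasson [6] asked how much positional information survives this disorder. With a replica-symmetric calculation, they found that the Fisher information decreases only slowly at moderate disorder. They left the glassy phase open, expecting the Fisher information per neuron to be close to zero there. They also asked how much information can be extracted beyond a linear readout.

Here we study the glassy phase through the mutual information $I_k$ between the position and one activity pattern of $k$ out of the $N$ neurons. This is what a recording or a downstream cell has access to. For a version of the model of [6] with random receptive-field centers and band-limited profiles, specified in sec. II A, we prove:

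- At weak coupling, $I_k\le\frac12\ln k+O(1)$. Reaching $\frac12\ln N$, the ceiling for the whole network, then takes $N^{1-o(1)}$ neurons.
- In the glassy phase, $I_k$ is of order $\min(k,\ln N)$, up to an additive constant.
- For most glassy parameters, in the sense of Lebesgue measure, $I_k=(\frac12+o(1))\ln N$ as soon as $k\gg\ln N$.

For subpopulations, disorder can therefore increase the information without bound. In a glass, the dominant directions of the noise correlations are renewed whenever the stimulus moves slightly, typically by about $N^{-1/2}$. They act as a random label of the position, and a few neurons suffice to recognize it.

Logarithmic growth for smooth codes was derived by Brunel and Nadal [7]. Exponentially fine codes are known when suitable tuning curves are supplied by hand, as for grid cells [8] and irregular feedforward responses [9]. Exponential laws also hold for finite sets of stimuli and conditionally independent neurons [10, 11]. Dynamical chaos roughens neural representations [12], and criticality can concentrate Fisher information in a local readout [13]. In our setting the input is smooth, no critical tuning is needed, and a single pattern is observed.

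The sensitivity of spin glasses to their parameters is known as static chaos [14, 15]. The scale $N^{-1/2}$ appears in replica calculations of the response to a field [16]. Rigorous chaos theorems were obtained in [17–19]. Closest to our method is the work of Chen and Panchenko [18], who use integration by parts to show that the overlap between two systems concentrates. We need a quantitative statement of this kind for two stimuli presented to the same network, at a distance that shrinks with $N$. Our proofs use neither the replica trick nor the Parisi formula.

Sec. II presents the model, the upper bounds and the chaos estimate. Sec. III constructs the readout and states the main theorems. Sec. IV discusses their scope. The longer proofs are in the appendices.

## II. Model and methods

### A. Network and distribution of activities

The activities $n_i\in\{0,1\}$ obey $\sum_in_i=fN$, with a fixed rational $f\in(0,1)$. The stimulus $\xi$ and the receptive-field centers $r_i$ are independent and uniform on a circle of length $2\pi$. Patterns are drawn from $P(n|\xi)=e^{H_\xi(n)}/\mathcal Z(\xi)$, where

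$$
H_\xi(n)=\frac{g}{\sqrt{2N}}\sum_{i,j}J_{ij}n_in_j+\frac1{2N}\sum_{i,j}K(r_i-r_j)n_in_j+\sum_i\big[U(\xi-r_i)+b\,\zeta_i\big]n_i. \tag{1}
$$

The $J_{ij}$ and $\zeta_i$ are independent standard Gaussians. The variables $J,\zeta,r$ are quenched. The disorder strength is $g\ge0$, and $b\ge0$ allows for heterogeneous thresholds.

The input $U$ is a real trigonometric polynomial with zero mean and degree exactly $D\ge1$. The local coupling is $K(r)=\sum_{\ell=1}^DK_\ell\cos\ell r$. Our lower bounds assume:

**(A)** Either $K_D=0$, or $K_1,\dots,K_D$ are all positive.

The first alternative allows arbitrary signs in the other modes. The second includes the cosine ring of [2]. For $b=0$, eq. (1) differs from the model of [6], up to normalization, by the random centers, the band-limited profiles and the diagonal terms.

We write $\langle\cdot\rangle_\xi$ and $\mathrm{Var}_\xi$ for the thermal mean and variance, and $\mathbb E,\mathbb P$ for averages and probabilities over all remaining randomness. Positive constants $c,C$ may depend on the parameters of the model, but not on $N$, $k$ or the stimuli. We take $N\ge3$.

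### B. Mutual and Fisher information of a subpopulation

Let $S$ be a uniformly random set of $k\le N$ neurons, independent of everything else. Define

$$
I_k=\mathbb E\,I(\xi;n_S),
$$

where the mutual information is computed at fixed $S$ and fixed quenched variables. Let $\mathcal I_k$ be the Fisher information of $n_S$, averaged over the same variables and over $\xi$.

**Theorem 1.** *For all parameters,*

$$
I_k\le\ln\big(1+\pi\sqrt{\mathcal I_k}\big),\qquad \mathcal I_k\le N\|U''\|_\infty. \tag{2}
$$

*Hence $I_k\le\min\{k\ln2,\ \frac12\ln N+C\}$. If $2g+\|K\|_\infty<1$, then $I_k\le\frac12\ln k+C$.*

The proof, in appendix A, uses standard tools. These bounds are the benchmark for what follows.

### C. Overlap statistics and the glassy phase

The overlap of two patterns is $R(n,\tau)=n\cdot\tau/N$. Let $\mathbf C(\theta)$ be the covariance matrix of the activities at stimulus $\theta$. Our central quantity is

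$$
V_\theta(n)=\mathrm{Var}_\theta\,R(n,\cdot)=\frac{n^{\mathrm T}\mathbf C(\theta)\,n}{N^2}. \tag{3}
$$

It measures how strongly $n$ is aligned with the collective noise at $\theta$. For $n$ drawn from $P(\cdot|\xi)$, set

$$
\Delta_N=\mathbb E\,V_\xi(n),\qquad p_N(\eta)=\mathbb P\big(V_\xi(n)\ge\eta\big).
$$

If $n^1,n^2,n^3$ are independent patterns at the same stimulus and $R_{lm}=R(n^l,n^m)$, then $\Delta_N=\frac12\mathbb E\langle(R_{12}-R_{13})^2\rangle$.

We call the parameters **glassy** if $g>0$ and $\liminf_N\Delta_N>0$. This is replica symmetry breaking in the sense that the overlap keeps fluctuating within a given large network. Theorem 3 below gives a region where it occurs.

### D. Dependence of the correlations on the stimulus

Let $e(r)$ list the functions $\cos\ell r$ and $\sin\ell r$ for the modes with $K_\ell\ne0$. The local coupling acts only through the population vector $Z(n)=\sum_in_ie(r_i)$. Define

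$$
\chi_N=\frac1N\,\mathbb E\big\langle|Z-\langle Z\rangle_\xi|^2\big\rangle_\xi,\qquad \delta_N=\sqrt{\frac{1+\chi_N}{N}}. \tag{4}
$$

By rotation invariance these do not depend on $\xi$. If $K=0$, then $\chi_N=0$.

**Lemma 1.** *If $g>0$, then $\chi_N\le C\sqrt N$. Moreover, the integral of $\chi_N$ over any bounded set of Fourier coefficients of $U$ is at most a constant depending only on that set.*

Thus $\delta_N\le CN^{-1/4}$ always, and $\delta_N=N^{-1/2+o(1)}$ for most inputs. Beyond this distance, up to a logarithm, a pattern is no longer aligned with the noise.

**Proposition 1.** *Assume (A) and $g>0$. Fix two stimuli $\xi,\theta$ and draw $n$ from $P(\cdot|\xi)$. For every $\eta\in(0,1)$,*

$$
\mathbb P\big(V_\theta(n)\ge\eta\big)\le\frac{C_\eta\,\delta_N\ln N}{|\sin(D(\theta-\xi)/2)|}. \tag{5}
$$

The proofs are in appendices B and C. The idea behind eq. (5) is to displace the receptive fields of the neurons active in $n$, while adjusting their thresholds so that their total input at $\xi$ is unchanged. This barely affects the network at $\xi$. At $\theta$ it acts as a field along a weighted version of $n$, and the response to that field controls the variance (3).

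## III. Information in the glassy phase and applications

### A. Quadratic readout

The readout evaluates eq. (3) on the recorded neurons and retains the stimuli with a large score:

$$
T(\theta)=\frac1{k^2}\sum_{i,j\in S}n_i\,\mathbf C_{ij}(\theta)\,n_j,\qquad \mathcal L=\{\theta:\ T(\theta)\ge4\eta/9\}.
$$

It needs only the stimulus-dependent covariances of these $k$ neurons.

**Proposition 2.** *Assume (A) and $g>0$. Let $\eta\in(0,1)$ and $\varepsilon_k=(36/\eta)e^{-\eta k/9}$. Then*

$$
\mathbb P(\xi\in\mathcal L)\ge p_N(\eta)-\varepsilon_k,\qquad \frac{\mathbb E|\mathcal L|}{2\pi}\le C_\eta\,\delta_N\ln^2N+\varepsilon_k, \tag{6}
$$

*where $|\mathcal L|$ is the total length of $\mathcal L$. Consequently*

$$
I_k\ge p_N(\eta)\,\min\Big\{\frac{\eta k}9,\ \ln\frac1{\delta_N}-2\ln\ln N\Big\}-C_\eta. \tag{7}
$$

*Proof.* Let $R_S(n,\tau)=k^{-1}\sum_{i\in S}n_i\tau_i$, so that $T(\theta)=\mathrm{Var}_\theta R_S(n,\cdot)$. For fixed $n,\tau$, Hoeffding's inequality for sampling without replacement [20] gives

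$$
\mathbb P_S\big((R_S-R)^2>\eta/18\big)\le2e^{-\eta k/9}.
$$

Fix $n$, $\theta$ and the network. By Markov's inequality, with probability at least $1-\varepsilon_k$ over $S$, the patterns $\tau$ with such a deviation have weight at most $\eta/18$ under $P(\cdot|\theta)$. In that case $\langle(R_S-R)^2\rangle_\theta\le\eta/9$, and so

$$
\big|\sqrt{T(\theta)}-\sqrt{V_\theta(n)}\big|\le\sqrt\eta/3.
$$

Taking $\theta=\xi$ gives the first bound in (6). We also obtain $\mathbb P(\theta\in\mathcal L)\le\mathbb P(V_\theta(n)\ge\eta/9)+\varepsilon_k$. Integrating over $\theta$ the smaller of $1$ and the bound (5), and using $\delta_N\ge N^{-1/2}$, gives the second.

Now $I_k$ is the relative entropy between the joint law of $(\text{network},S,n_S,\xi)$ and the law in which $\xi$ is replaced by an independent uniform stimulus. Data processing through the event that the stimulus lies in $\mathcal L$ gives Fano's inequality in the form

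$$
I_k\ge\mathbb P(\xi\in\mathcal L)\,\ln\frac{2\pi}{\mathbb E|\mathcal L|}-\ln2.
$$

Insert (6). Since $k\varepsilon_k$ is bounded, eq. (7) follows. ∎

### B. Growth and saturation of the information

From now on, $k_N\le N$ is any sequence with $k_N/\ln N\to\infty$. Convergence *in measure* means that, for each $\epsilon>0$, the set of parameters at which the deviation exceeds $\epsilon$ has Lebesgue measure tending to zero. The input $U$ is identified with its $2D$ Fourier coefficients.

**Theorem 2 (glassy phase).** *Assume (A).*

*(i) For every glassy choice of parameters there are $c,C>0$ such that, for all $N$ and $k$,*

$$
c\,\min\{k,\ln N\}-C\ \le\ I_k\ \le\ \min\{k\ln2,\ \tfrac12\ln N+C\}.
$$

*(ii) Fix $f$, $D$ and $K$. On every bounded measurable set of glassy parameters $(g,b,U)$,*

$$
\frac{I_{k_N}}{\ln N}\longrightarrow\frac12\quad\text{in measure.} \tag{8}
$$

By Theorem 1, eq. (8) says that $I_{k_N}/I_N\to1$. The scale $\ln N$ is optimal, since a binary neuron carries at most one bit. By eq. (2), the Fisher information of these few neurons is then $N^{1-o(1)}$.

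Part (ii) treats $b$ as a free parameter. The next result shows that the glassy phase exists, and it also covers $b=0$.

**Theorem 3 (strong disorder or low noise).** *For every $\Lambda>0$ there is $g_0=g_0(\Lambda,f)$ such that all parameters with*

$$
g\ge g_0,\qquad \max\{b,\|K\|_\infty,\|U\|_\infty\}\le\Lambda g \tag{9}
$$

*are glassy. Under (A) and (9):*

*(i) $\liminf_NI_{k_N}/\ln N\ge\frac14$ for every choice of parameters.*

*(ii) For fixed $g,b,K$, the limit (8) holds in measure with respect to $U$ alone.*

*(iii) If $K=0$, then $I_{k_N}/\ln N\to\frac12$ for every $U$.*

Both theorems rest on eq. (7). To obtain the sharp constant, one must show that almost every pattern is aligned with the noise at its own stimulus:

$$
\lim_{\eta\to0}\ \liminf_{N\to\infty}\ p_N(\eta)=1. \tag{10}
$$

This is done in appendix D, where the proofs are completed.

### C. Influence of the disorder and of the synaptic scale

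Fix $K$ and $U$ satisfying (A), with $\|K\|_\infty<1$ and $b=0$, and record $k=\lceil\ln^2N\rceil$ neurons. For small $g$, Theorem 1 gives $I_k\le\ln\ln N+C$. For large $g$, Theorem 3 gives $I_k\ge(\frac14-o(1))\ln N$. Adding random couplings, with nothing else changed, thus multiplies the information by a factor that diverges with $N$.

Next, multiply $g,b,K,U$ by a common factor, which amounts to lowering the neural noise. The ratio $\Lambda$ is unchanged. Condition (9) is therefore eventually met by every network with $g>0$, however small its disorder is relative to its local couplings.

## IV. Discussion and outlook

Glassiness changes how positional information is distributed over a CANN. The ceiling $\frac12\ln N$ is the same in every phase. At weak coupling, approaching it takes $N^{1-o(1)}$ neurons, while for most glassy parameters slightly more than $\ln N$ suffice. This is compatible with a small Fisher information per neuron for the whole population, as anticipated in [6]. That prefactor enters the bound (2) only through an additive constant, and it does not reveal the loss of redundancy.

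The gain has a price. The readout must know the covariances at a very fine resolution in the stimulus. The patterns are equilibrium samples, which a glassy network may take a long time to produce. Our constants are not optimized, and we make no claim about the network size at which the effect becomes visible.

Several questions remain open:

- We bound the length of the candidate set $\mathcal L$, but do not show that it lies close to $\xi$. An estimator with error $N^{-1/2+o(1)}$ would require a faster decay than (5).
- For $K\ne0$, the constant $\frac12$ is proved only outside a small set of inputs, which may depend on $N$.
- We do not treat the parameters between the weak-coupling region of Theorem 1 and the glass transition.
- Evenly spaced receptive fields and general profiles are not covered. Our proof moves the centers and uses a finite number of Fourier modes.

## Appendix A: Upper bounds

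### 1. Relating Fisher and mutual information

Fix the network and $S$. Let $\nu$ be the posterior density of $\xi$ given $n_S$, and let $F=\int\nu'^2/\nu$. The average of $F$ over $n_S$ is the Fisher information averaged over $\xi$. On the circle,

$$
\max\nu\le\frac1{2\pi}+\frac12\int|\nu'|\le\frac1{2\pi}+\frac12\sqrt F.
$$

The relative entropy of $\nu$ with respect to the prior is therefore at most $\ln(1+\pi\sqrt F)$. Jensen's inequality gives the first bound in (2).

With $v_i=U'(\xi-r_i)$, the Fisher information of the whole network is $v^{\mathrm T}\mathbf Cv$, and

$$
\partial_\xi^2\ln\mathcal Z=v^{\mathrm T}\mathbf Cv+\sum_iU''(\xi-r_i)\langle n_i\rangle_\xi.
$$

The left side integrates to zero over the circle. Hence $\mathcal I_k\le\mathcal I_N\le N\|U''\|_\infty$.

### 2. Weak coupling

We use a Gaussian decoupling as in [21]. Write the quadratic part of (1) as $\frac12n^{\mathrm T}An$ with $A$ symmetric, and choose $s$ with $2g+\|K\|_\infty<s<1$. The standard bound on the norm of a Gaussian symmetric matrix gives $\|A\|\le s$ outside an event of probability at most $Ce^{-cN}$. That event contributes $O(1)$ to $I_k$. Since $\sum_in_i^2$ is fixed, we may add $s$ times the identity and assume $0\preceq A\preceq2s$.

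Write $e^{n^{\mathrm T}An/2}$ as the average of $e^{y\cdot A^{1/2}n}$ over a standard Gaussian vector $y$. Given $y$, the activities are independent Bernoulli variables conditioned on their sum. Such variables have nonpositive pair correlations [22]. Their covariance matrix $\mathbf C_y$ has zero row sums, so

$$
w^{\mathrm T}\mathbf C_yw=\sum_{i<j}|(\mathbf C_y)_{ij}|(w_i-w_j)^2\le2\sum_i(\mathbf C_y)_{ii}w_i^2\le\tfrac12|w|^2.
$$

The negative log-density of $y$ thus has Hessian $1-A^{1/2}\mathbf C_yA^{1/2}\succeq1-s$. For such a density, the Brascamp–Lieb inequality [23] states that $\mathrm{Var}\,F\le(1-s)^{-1}E|\nabla F|^2$.

Apply it to $F=E[w\cdot n\,|\,y]$, for which $|\nabla F|^2=|A^{1/2}\mathbf C_yw|^2\le s\,w^{\mathrm T}\mathbf C_yw$. The law of total variance gives

$$
w^{\mathrm T}\mathbf Cw\le\lambda\sum_i\mathbf C_{ii}w_i^2,\qquad\lambda=\frac2{1-s}. \tag{A1}
$$

The same proof applies after conditioning on the values of any neurons.

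Reveal the neurons of $S$ in random order. Neuron $i$ adds $(\mathbf Cv)_i^2/\mathbf C_{ii}$ to the Fisher information, where $\mathbf C$ is now the conditional covariance and the term is zero if $\mathbf C_{ii}=0$. By Cauchy–Schwarz and (A1),

$$
\sum_i\frac{(\mathbf Cv)_i^2}{\mathbf C_{ii}}=\sup_w\frac{(w^{\mathrm T}\mathbf Cv)^2}{\sum_i\mathbf C_{ii}w_i^2}\le\lambda\,v^{\mathrm T}\mathbf Cv\le\frac{\lambda^2}4N\|U'\|_\infty^2.
$$

For $k\le N/2$, each step therefore adds $O(1)$ on average, and the argument of the previous subsection gives $I_k\le\frac12\ln k+C$. For $k>N/2$, use (2). This proves Theorem 1. ∎

## Appendix B: Effective random field and susceptibility

Write $n=f\mathbf 1+x$, and let $\Pi$ be the projection orthogonal to $\mathbf 1$, so that $x=\Pi x$. Then

$$
n^{\mathrm T}Jn=x^{\mathrm T}\Pi J\Pi x+f\,x\cdot\Pi(J+J^{\mathrm T})\mathbf 1+\text{const}.
$$

Express $J$ in an orthonormal basis containing $\mathbf 1/\sqrt N$. This shows that $\Pi(J+J^{\mathrm T})\mathbf 1$ is independent of $\Pi J\Pi$ and has covariance $2N\Pi$. The family of distributions $P(\cdot|\xi)$, jointly with $r$, therefore has the same law as the one defined by

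$$
H_\xi(n)=\frac g{\sqrt{2N}}x^{\mathrm T}Jx+\gamma\,z\cdot n+\frac1{2N}\sum_{i,j}K(r_i-r_j)n_in_j+\sum_iU(\xi-r_i)n_i. \tag{B1}
$$

Here $z$ is an independent standard Gaussian vector and $\gamma=\sqrt{g^2f^2+b^2}$. A random field is thus present even for $b=0$. We use (B1) from now on.

*Proof of Lemma 1.* For a component $Z_j$ of $Z$, Gaussian integration by parts gives

$$
\gamma\,\mathbb E\,\mathrm{Var}_\xi Z_j=\mathbb E\Big[\sum_iz_ie_j(r_i)\,\langle Z_j\rangle_\xi\Big]\le N^{3/2}.
$$

This is the first claim. At $\xi=0$, the input couples to $Z_j$ through one Fourier coefficient $u_j$ of $U$, up to a sign. Since $\partial_{u_j}\langle Z_j\rangle=\mathrm{Var}\,Z_j$ and $|Z_j|\le N$, we have $\int\mathrm{Var}\,Z_j\,du_j\le2N$. Integrating over the other coefficients and summing over $j$ gives the second claim. ∎

## Appendix C: Proof of Proposition 1

Throughout this appendix, $\mathbb E$ includes the average over $n\sim P(\cdot|\xi)$. Thermal averages act on a second pattern $\tau$, and $\delta=\delta_N$.

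### 1. Moving the receptive fields

The structured input generated by a pattern $\tau$ and a stimulus $\theta$ is

$$
h_{\tau,\theta}(r)=U(\theta-r)+\frac1N\sum_jK(r-r_j)\tau_j.
$$

As $K$ is even, $\partial_{r_i}H_\theta(\tau)=\tau_ih'_{\tau,\theta}(r_i)$. Also $\partial_{z_i}H_\theta(\tau)=\gamma\tau_i$. Fix a smooth function $a$ on the circle. For each $n$, define the differential operator

$$
\mathcal D=\sum_in_i\,a(r_i)\Big[\partial_{r_i}-\gamma^{-1}h'_{n,\xi}(r_i)\,\partial_{z_i}\Big].
$$

It acts on the Hamiltonian as

$$
X_\theta(\tau):=\mathcal DH_\theta(\tau)=\sum_in_i\tau_i\,a(r_i)\big[h'_{\tau,\theta}(r_i)-h'_{n,\xi}(r_i)\big].
$$

In particular $X_\xi(n)=0$ and $|X_\xi(\tau)|\le C|Z(\tau)-Z(n)|$. Here constants may depend on $a$.

Applied to $a(r_i)$, $a'(r_i)$, $z_i$ or $h'_{\tau,\theta}(r_i)$, the operator $\mathcal D$ gives a bounded result. Hence $|\mathcal DX_\theta|\le CN$, and

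$$
\mathcal D\langle X_\theta\rangle_\theta=\mathrm{Var}_\theta X_\theta+O(N). \tag{C1}
$$

For each $n$, integrate by parts in $(r,z)$ against the weight $e^{-|z|^2/2}P(n|\xi)$, then sum over $n$. For smooth $F$ that grows at most polynomially in $z$, together with its first derivatives, this gives

$$
\mathbb E[\mathcal DF]=-\mathbb E[BF],\qquad B=\sum_in_i\Big[a'(r_i)+\gamma^{-1}a(r_i)h'_{n,\xi}(r_i)z_i\Big]-\langle X_\xi\rangle_\xi. \tag{C2}
$$

Take $F=B$. Applied to the sum in $B$, the operator $\mathcal D$ gives at most $C\sum_i(1+|z_i|)$ in absolute value. With (C1),

$$
\mathbb EB^2=-\mathbb E[\mathcal DB]\le CN+\mathbb E\,\mathrm{Var}_\xi X_\xi\le CN(1+\chi_N)=CN^2\delta^2. \tag{C3}
$$

### 2. Response at the second stimulus

Let $y=\langle X_\theta\rangle_\theta/N$, which is bounded, and take $F=\operatorname{arsinh}(y/\delta)$. Since $\delta\ge N^{-1/2}$, we have $|F|\le C\ln N$. By (C1),

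$$
\mathcal DF=\frac{N\,\mathrm{Var}_\theta(X_\theta/N)+O(1)}{\sqrt{y^2+\delta^2}}.
$$

Eqs. (C2) and (C3) then yield

$$
\mathbb E\,\frac{\mathrm{Var}_\theta(X_\theta/N)}{\sqrt{y^2+\delta^2}}\le C\delta\ln N+\frac C{N\delta}\le C\delta\ln N. \tag{C4}
$$

### 3. The mean input changes with the stimulus

Set

$$
W(r)=\langle h'_{\tau,\theta}(r)\rangle_\theta-\langle h'_{\tau,\xi}(r)\rangle_\xi,\qquad\omega=\|W\|_\infty.
$$

This is a trigonometric polynomial of degree at most $D$. We claim that, in every realization of the network,

$$
\omega\ge\omega_0:=c\,|\sin(D(\theta-\xi)/2)|. \tag{C5}
$$

If $K_D=0$, the $D$-th Fourier coefficient of $W$ comes from $U$ alone, and (C5) follows.

If all $K_\ell$ are positive, write $U(\theta-r)=u_\theta\cdot e(r)$ and $K(r-r')=e(r)\cdot\mathbf Ke(r')$, with $\mathbf K$ diagonal and positive. Let $\Delta u=u_\theta-u_\xi$ and $\Delta Z=\langle Z\rangle_\theta-\langle Z\rangle_\xi$. Then $W=w\cdot e'$, where $w=\Delta u+\mathbf K\Delta Z/N$.

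Since $\langle Z\rangle$ is the gradient of the convex function $u\mapsto\ln\mathcal Z$, we have $\Delta u\cdot\Delta Z\ge0$. It follows that $w\cdot\mathbf K^{-1}w\ge\Delta u\cdot\mathbf K^{-1}\Delta u$. Equivalence of norms in finite dimension gives (C5).

### 4. Removing the weights

Let $W_0$ be a trigonometric polynomial of degree at most $D$ with $\|W_0\|_\infty=1$. It has finitely many zeros. For small enough $\epsilon$, the function $a=W_0/(W_0^2+\epsilon)$ therefore makes the circular mean of $|aW_0-1|$ smaller than $\sqrt\eta/16$.

The neighborhoods $\{W_1:\|a\|_\infty\|W_1-W_0\|_\infty<\sqrt\eta/8\}$ cover the unit sphere of these polynomials. Choose a finite subcover. It defines a deterministic finite family of pairs $(W_0,a)$.

By Chebyshev's inequality, outside an event of probability $C_\eta/N$, all these pairs satisfy $N^{-1}\sum_i|a(r_i)W_0(r_i)-1|\le\sqrt\eta/8$. We may assume $\omega_0\ge\delta$, since (5) is trivial otherwise. Some $a$ in the family then obeys

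$$
\frac1N\sum_i\Big|a(r_i)\frac{W(r_i)}\omega-1\Big|\le\frac{\sqrt\eta}4. \tag{C6}
$$

Define $t\ge0$ by

$$
N^2t^2=\big\langle|Z-\langle Z\rangle_\theta|^2\big\rangle_\theta+|Z(n)-\langle Z\rangle_\xi|^2,
$$

so that $\mathbb Et^2\le2\delta^2$. Replacing $h'_{\tau,\theta}-h'_{n,\xi}$ by $W$ changes $X_\theta/N$ by at most $C_1t$ in the norm of $L^2(P(\cdot|\theta))$. The constant $C_1$ can be taken common to the finite family.

Suppose that $C_1t\le\omega_0\sqrt\eta/4$ and $V_\theta(n)\ge\eta$. For the function $a$ in (C6), $X_\theta/N$ is then within $\omega\sqrt\eta/2$ of $\omega R(n,\cdot)$ in this norm. Consequently $\mathrm{Var}_\theta(X_\theta/N)\ge\omega^2\eta/4$ and $|y|\le2\omega$. The ratio in (C4) is thus at least $\eta\omega_0/12$.

Apply Markov's inequality to (C4) for each member of the family, and to $t^2$:

$$
\mathbb P\big(V_\theta(n)\ge\eta\big)\le C_\eta\Big(\frac{\delta\ln N}{\omega_0}+\frac{\delta^2}{\omega_0^2}+\frac1N\Big).
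$$

Since $N^{-1/2}\le\delta\le\omega_0\le c$, the first term dominates up to a constant. ∎

## Appendix D: Overlap fluctuations for typical patterns

### 1. A cutoff that is insensitive to the disorder

We fix the stimulus and drop it from the notation. Here $o(1)$ denotes a term that vanishes when first $N\to\infty$ and then $\eta\to0$, at fixed parameters.

Choose a smooth $\varphi:[0,1]\to[0,1]$ that equals $1$ on $[0,\eta]$, vanishes on $[\sqrt\eta,1]$, and satisfies $|v\varphi'(v)|\le4/\ln(1/\eta)$. Put $\varphi_l=\varphi(V(n^l))$ and $u_l=\langle R(n^l,\cdot)\rangle$. Since $1-p_N(\eta)\le\mathbb E\langle\varphi_1\rangle$, eq. (10) follows from

$$
\mathbb E\langle\varphi_1\rangle=o(1). \tag{D1}
$$

We use two properties of the cutoff. First, for $m\ne l$,

$$
\langle\varphi_l(R_{lm}-u_l)^2\rangle=\langle\varphi_lV(n^l)\rangle\le\sqrt\eta. \tag{D2}
$$

Second, perturb $H$ to $H+sY$, with $|Y|\le1$. At fixed $n$, and with $u=\langle R(n,\cdot)\rangle$,

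$$
|\partial_sV|=\big|\mathrm{Cov}\big((R-u)^2,Y\big)\big|\le2V,\qquad|\partial_su|\le\sqrt V.
$$

The derivatives of $\varphi_l$ and of $\varphi_lu_l$ are therefore uniformly $o(1)$. In the Gaussian integrations by parts below, the terms in which these factors are differentiated are all of this form.

### 2. Self-averaging parameters

Let $E_1=z\cdot n/N$ and $E_2=x^{\mathrm T}Jx/(N\sqrt{2N})$.

**Lemma 2.** *Suppose that the parameters are glassy and that, along a sequence of sizes,*

$$
\mathbb E\big\langle|E_j-\mathbb E\langle E_j\rangle|\big\rangle\to0,\qquad j=1,2. \tag{D3}
$$

*Then eq. (10) holds along that sequence.*

*Proof.* We follow the derivation of the Ghirlanda–Guerra identities [24]. Let $\bar R=\mathbb E\langle R_{12}\rangle$ and $q=x^1\cdot x^2/N=R_{12}-f^2$. For $\Psi$ equal to $1$, $\varphi_1$ or $\varphi_1(u_1-\bar R)$, integration by parts gives

$$
\mathbb E\langle\Psi E_1(n^1)\rangle=\gamma\,\mathbb E\langle\Psi(f-R_{12})\rangle+o(1),
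$$

$$
\mathbb E\langle\Psi E_2(n^1)\rangle=\frac g2\,\mathbb E\big\langle\Psi\big((f-f^2)^2-q^2\big)\big\rangle+o(1).
$$

Comparing with $\Psi=1$ and using (D3), we obtain

$$
\mathbb E\langle\Psi(R_{12}-\bar R)\rangle=o(1),\qquad\mathbb E\big\langle\Psi\big(q^2-\mathbb E\langle q^2\rangle\big)\big\rangle=o(1).
$$

Take $\Psi=\varphi_1(u_1-\bar R)$ in the first relation. This gives $\mathbb E\langle\varphi_1(u_1-\bar R)^2\rangle=o(1)$, and then $\mathbb E\langle\varphi_1(R_{12}-\bar R)^2\rangle=o(1)$ by (D2).

In the second relation with $\Psi=\varphi_1$, we may thus replace the first $q^2$ by $(\bar R-f^2)^2$. The result is

$$
\mathbb E\langle\varphi_1\rangle\;\mathbb E\langle(R_{12}-\bar R)^2\rangle=o(1).
$$

The last factor is at least $\Delta_N$, so (D1) holds. ∎

Condition (D3) holds after integration over any compact box of $(g,\gamma,U)$, by the usual convexity argument. Indeed, $F=N^{-1}\ln\mathcal Z$ is convex in $\gamma$, with $F'=\langle E_1\rangle$ and $F''=N\,\mathrm{Var}\,E_1$. As $\mathbb E|F'|\le C$, we get $\int\mathbb E\,\mathrm{Var}\,E_1\,d\gamma\le C/N$.

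Gaussian concentration in $(J,z)$ and bounded differences in $r$ give $\mathbb E|F-\mathbb EF|\le C/\sqrt N$. Bounding $F'$ by difference quotients with step $s=N^{-1/4}$ then gives

$$
\int\mathbb E|F'-\mathbb EF'|\,d\gamma\le Cs+\frac C{s\sqrt N}\to0.
$$

The same argument in $g$, at fixed $\gamma$, applies to $E_2$.

### 3. Strong disorder or low noise

Failure of overlap concentration at low temperature is classical for the Sherrington–Kirkpatrick model [25]. We need it for almost every pattern, in the presence of $K$ and $U$.

**Lemma 3.** *For a suitable $g_0(\Lambda,f)$, condition (9) implies eq. (10).*

*Proof. Step 1: typical patterns are aligned with the random field.* Let $H^0$ and $\mathcal Z^0$ be defined by (B1) without the term $\gamma z\cdot n$. Let $n^*=f\mathbf 1+x^*$ maximize $H^0$. It is independent of $z$.

Take $m=\lfloor\alpha N\rfloor$ with $\alpha$ small. Silence the $m$ active neurons with the smallest $z_i$, and activate the $m$ silent neurons with the largest. Call the change $d$. Given $(J,r)$, both sets are uniformly distributed, so

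$$
\mathbb E_zd=-\frac{m\,x^*}{Nf(1-f)},\qquad|d|^2=2m,\qquad|x^*|^2=Nf(1-f).
$$

The average over $z$ of the change in $x^{\mathrm T}Jx$ is thus at most $4m\|J\|$ in absolute value, and $\mathbb E\|J\|\le2\sqrt N$. The terms in $K$ and $U$ change by at most $4\Lambda gm$. Altogether, $H^0$ decreases on average by at most $(6+4\Lambda)gm$.

The field term has mean $\gamma\,\mathbb E[z\cdot d]$. The large-$N$ limit of $\mathbb E[z\cdot d]/m$ is a sum of two Gaussian tail means, which diverges as $\alpha\to0$. Fix $\alpha=\alpha(\Lambda,f)$ so that this limit exceeds $1+(6+4\Lambda)/f$.

Since $g\le\gamma/f$, we obtain $\mathbb E\max H\ge\mathbb E\max H^0+\gamma m$ for large $N$. For $g_0$ large enough,

$$
\mathbb E\ln(\mathcal Z/\mathcal Z^0)\ge\gamma m-N\ln2\ge\tfrac34\gamma\alpha N.
$$

By concentration, $\ln(\mathcal Z/\mathcal Z^0)\ge\gamma\alpha N/2$ with probability tending to one. The patterns with $E_1<\alpha/4$ have total weight at most $e^{\gamma\alpha N/4}\mathcal Z^0/\mathcal Z$. Hence

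$$
\mathbb P(E_1\ge\alpha/4)\to1. \tag{D4}
$$

*Step 2: nearby patterns have little interaction energy.* If $d\in\{0,\pm1\}^N$ has $m\ge1$ nonzero entries, then $d^{\mathrm T}Jd$ is Gaussian with variance $m^2$. There are at most $(2eN/m)^m$ such vectors. By a union bound, with probability at least $1-1/N$, all $d$ satisfy

$$
d^{\mathrm T}Jd\le m\sqrt{2m\ln(2eN/m)+4\ln N}.
$$

Take $d=n^1-n^2$ and $\rho=f-R_{12}$, so that $m=2N\rho$. With an absolute constant $C_0$,

$$
\frac{d^{\mathrm T}Jd}{N\sqrt{2N}}\le C_0\,\rho^{5/4}+O\Big(\sqrt{\tfrac{\ln N}N}\Big). \tag{D5}
$$

The exceptional events in (D4) and (D5) are negligible in the averages below, because $|z|/\sqrt N$ and $\|J\|/\sqrt N$ have bounded second moments.

*Step 3: the two bounds exclude a concentrated overlap.* Let $\Psi=\varphi_1\varphi_2$. Integration by parts in $z$ and in $J$ gives

$$
\mathbb E\langle\Psi E_1(n^1)\rangle=\gamma\,\mathbb E\langle\Psi(f+R_{12}-2R_{13})\rangle+o(1),
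$$

$$
\mathbb E\Big\langle\Psi\frac{d^{\mathrm T}Jd}{N\sqrt{2N}}\Big\rangle=g\,\mathbb E\big\langle\Psi\big(\rho^2-(R_{13}-R_{23})^2\big)\big\rangle+o(1).
$$

By (D2), both $R_{13}$ and $R_{23}$ can be replaced by $R_{12}$ in these averages. With (D4) and (D5), this yields

$$
\gamma\,\mathbb E\langle\Psi\rho\rangle\ge\frac\alpha4\,\mathbb E\langle\Psi\rangle-o(1),\qquad g\,\mathbb E\langle\Psi\rho^2\rangle\le C_0\,\mathbb E\langle\Psi\rho^{5/4}\rangle+o(1).
$$

Suppose that $\mathbb E\langle\Psi\rangle$ is not $o(1)$. Choose $\eta\to0$ and $N\to\infty$ so that it stays bounded below, the errors vanish, and the law of $\rho$ weighted by $\Psi/\mathbb E\langle\Psi\rangle$ converges. Let $s^2$ be the second moment of the limit.

By Jensen's inequality, $\gamma s\ge\alpha/4$ and $gs^2\le C_0s^{5/4}$. Since $\gamma\le(1+\Lambda)g$,

$$
\frac\alpha{4(1+\Lambda)g}\le s\le\Big(\frac{C_0}g\Big)^{4/3}.
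$$

This is impossible once $g\ge g_0(\Lambda,f)$. Hence $(\mathbb E\langle\varphi_1\rangle)^2\le\mathbb E\langle\Psi\rangle=o(1)$, which is (D1). ∎

### 4. Proof of Theorems 2 and 3

*Theorem 2(i).* Choose $\eta>0$ with $\Delta_N\ge2\eta$ for large $N$. Since $V\le1$, we have $p_N(\eta)\ge\eta$. Lemma 1 gives $\ln(1/\delta_N)\ge\frac14\ln N-C$. Eq. (7) now gives the lower bound, with small $N$ absorbed in $C$. The upper bound is Theorem 1.

*Theorem 2(ii).* It suffices to show that every sequence of sizes has a subsequence along which the limit holds almost everywhere.

By Lemma 1 and the integrated form of (D3), there is a subsequence along which $\chi_N/\ln N\to0$ and (D3) hold for almost every $(g,\gamma,U)$. The map $(g,b)\mapsto(g,\gamma)$ is a diffeomorphism onto its image for $g,b>0$. The same is therefore true for almost every $(g,b,U)$.

At such parameters $\ln(1/\delta_N)=(\frac12-o(1))\ln N$. For every $\eta$, eq. (7) gives

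$$
\liminf\frac{I_{k_N}}{\ln N}\ge\frac12\liminf p_N(\eta).
$$

If the parameters are glassy, Lemma 2 shows that the right side tends to $\frac12$ as $\eta\to0$. Theorem 1 provides the matching upper bound. ∎

*Theorem 3.* Lemma 3 gives eq. (10) for every choice of parameters in (9). These parameters are glassy because $\Delta_N\ge\eta\,p_N(\eta)$. Eqs. (7) and (10) then give the three claims:

- Part (i) follows from $\chi_N\le C\sqrt N$.
- Part (ii) follows from the subsequence argument above, applied to $U$ alone.
- Part (iii) follows from $\chi_N=0$. ∎

## References

[1] S. Amari, Biol. Cybern. **27**, 77 (1977).

[2] R. Ben-Yishai, R. L. Bar-Or and H. Sompolinsky, Proc. Natl. Acad. Sci. USA **92**, 3844 (1995).

[3] M. Tsodyks and T. Sejnowski, Int. J. Neural Syst. **6**, 81 (1995).

[4] S. S. Kim, H. Rouault, S. Druckmann and V. Jayaraman, Science **356**, 849 (2017).

[5] R. Monasson and S. Rosay, Phys. Rev. E **87**, 062813 (2013).

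[6] T. Kühn and R. Monasson, *Information content in continuous attractor neural networks is preserved in the presence of moderate disordered background connectivity*, arXiv:2304.13334.

[7] N. Brunel and J.-P. Nadal, Neural Comput. **10**, 1731 (1998).

[8] S. Sreenivasan and I. Fiete, Nat. Neurosci. **14**, 1330 (2011).

[9] S. Blanco Malerba, M. Pieropan, Y. Burak and R. Azeredo da Silveira, *Random compressed coding with neurons*, bioRxiv (2022).

[10] K. Kang and H. Sompolinsky, Phys. Rev. Lett. **86**, 4958 (2001).

[11] Z. Li, Y. Tian, M. P. Leighton and C. W. Lynn, *Mutual information in high-dimensional neural coding*, arXiv:2610.22206.

[12] J. Bauer, C. Keup, J. Kadmon and M. Helias, *Discrete signaling mediates chaotic regularization in recurrent neural networks*, arXiv:2606.04426.

[13] P. Wang, Y.-X. Zhang, H.-T. Ding and L.-C. Kwek, *Criticality concentrates extensive sensing information into a local readout*, arXiv:2610.15364.

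[14] A. J. Bray and M. A. Moore, Phys. Rev. Lett. **58**, 57 (1987).

[15] S. Franz and M. Ney-Nifle, *On chaos in mean field spin glasses*, arXiv:cond-mat/9412083.

[16] H. Yoshino and T. Rizzo, Phys. Rev. B **77**, 104429 (2008).

[17] S. Chatterjee, *Disorder chaos and multiple valleys in spin glasses*, arXiv:0907.3381.

[18] W.-K. Chen and D. Panchenko, *An approach to chaos in some mixed p-spin models*, arXiv:1201.2198.

[19] W.-K. Chen, *Chaos in the mixed even-spin models*, arXiv:1211.7354.

[20] W. Hoeffding, J. Am. Stat. Assoc. **58**, 13 (1963).

[21] R. Bauerschmidt and T. Bodineau, J. Funct. Anal. **276**, 2582 (2019).

[22] K. Joag-Dev and F. Proschan, Ann. Stat. **11**, 286 (1983).

[23] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[24] S. Ghirlanda and F. Guerra, J. Phys. A **31**, 9149 (1998).

[25] L. A. Pastur and M. V. Shcherbina, J. Stat. Phys. **62**, 1 (1991).
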